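# Sharp Run Time Quantiles for Bandit Multiple Hypothesis Testing: The Hardest Arms Share the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

We work in the setting of [1]. There is a set $\mathcal M=\{1,\dots,m\}$ of arms and a base value $\mu_0$, which is known until Section 4. In each round an algorithm may pull each arm once. The $t$-th pull of arm $i$ returns $\mu_i+n_i^t$, where the noise is centered, independent across arms and iid in $t$.

Given $\epsilon>0$, put
$$\phi(x)=|x-\mu_0|-\epsilon,\qquad \mathcal M_a=\{i:\phi(\mu_i)<0\},\qquad \mathcal M_r=\{i:\phi(\mu_i)>0\}.$$
No mean lies on one of the two boundaries $\mu_0\pm\epsilon$. At its stopping round $S$, the algorithm accepts or rejects each hypothesis "$i\in\mathcal M_a$". Let $E_1$ be the probability that it rejects some arm of $\mathcal M_a$, and $E_2$ the probability that it accepts some arm of $\mathcal M_r$. We require the family-wise error rate (FWER) bounds $E_1\le\alpha$ and $E_2\le\beta$. Throughout, $\alpha,\beta\in(0,1/10]$.

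**Assumption 1.** $\mathbb E e^{\lambda n_i^t}\le e^{\lambda^2/2}$ for all $\lambda,i,t$.

This is the $\sigma^2/4$-subgaussian assumption of [1], with means and data measured in units of $\sigma/2$.

Write $z(p)=\sqrt{2\log(1/p)}$ for $p\le1$, $z(p)=0$ for $p>1$, and $\mathrm{LL}(x)=\log\log(e+x)$. The *gap* of arm $i$ is $d_i=|\phi(\mu_i)|$. For the analysis only, label the arms so that $d:=d_1\le\dots\le d_m$. Let $\delta_i=\alpha$ on $\mathcal M_r$, $\delta_i=\beta$ on $\mathcal M_a$, and $z_i=z(\delta_i)$. The main theorem of [1] (Theorem 2 there) bounds the run time of an elimination algorithm, for large enough $T$, by
$$\mathbb P[S>T]\le2\sum_i\exp\Big(-\tfrac12\big(d_i\sqrt T-z(\delta_i/(4mT^2))\big)^2\Big).\tag{1}$$

We describe the tail of $S$ by its quantiles $Q_\eta=\min\{T\ge0:\mathbb P[S>T]\le\eta\}$, for $\eta\in(0,1/4]$. Two quantities govern them. The first deletes the factor $4mT^2$ from (1):
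$$T_1(\eta)=\min\Big\{T:\sum_i\exp\big(-\tfrac12(d_i\sqrt T-z_i)_+^2\big)\le\eta\Big\}.$$
The second is the price of not knowing the gaps. Put
$$D_r^2=\sum_{i\le r}d_i^2,\qquad \tau_r=\max\Big\{1,\ \max_{s>r}\frac{\log(1+s)}{d_s^2}\Big\},\qquad B_r=\frac1{D_r^2\tau_r},$$
$$R_r^2=\max_{i\le r}z_i^2+2\,\mathrm{LL}(B_r),\qquad T_{2,r}(\eta)=\frac{(R_r+z(\eta))^2}{D_r^2}\qquad(1\le r\le m).$$
Here $\tau_r$ is the time scale of the arms after the $r$-th. The $r$ hardest arms pay a single iterated logarithm between them, and they pay only for their separation from the other arms. Finally, let
$$T^*(\eta)=\max\{T_1(\eta),T_{2,1}(\eta),\dots,T_{2,m}(\eta)\}.$$

**Results.** For each $\gamma\in(0,1/40]$, one algorithm controls both error rates under Assumption 1. On every instance and for all $\eta\in(0,1/4]$, it satisfies
$$Q_\eta\le\max\big\{\lceil\max(8/\gamma^2,\log m)\rceil,\ (1+40\gamma)T^*(\eta)+C_\gamma d^{-2}\big\}$$
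(Theorems 4 and 5). A version that removes easy arms early has the same guarantee for $\eta$ above a chosen level.

Conversely, under Gaussian noise every valid algorithm has $\sqrt{Q_\eta}\ge\sqrt{T_1}-4/d$ on every instance. It also has $\sqrt{Q_\eta}\ge\sqrt{T^*}-O(1/d)$ on most instances in a neighborhood of any given one (Theorem 7). The remainder $d^{-2}$ is always $O(T^*)$, and it is negligible whenever $d^2T^*\to\infty$.

For example, let all gaps equal $d\le1$ and fix $\alpha=\beta$ and $\eta$.

| regime | quantile bound from (1) | $T^*$ |
|---|---|---|
| $m\to\infty$, $d$ fixed | at least $(8+o(1))\,d^{-2}\log m$ | $(2+o(1))\,d^{-2}\log m$ |
| $d\to0$, $m$ fixed | order $d^{-2}\log(1/d)$ | $\dfrac{2+o(1)}{m}\,d^{-2}\log\log(1/d)$ |

**Earlier work.** For one arm, the cost $2d^{-2}\log\log(1/d)$ is due to Farrell [2]. Iterated-logarithm confidence radii [3,4] improve the $T^2$ in (1), but they charge the iterated logarithm to each arm separately.

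The sharp results of [5,6] on sequential multiple testing concern simple hypotheses. Like [7], they treat the expected sample size on a fixed instance as the error levels vanish. At fixed confidence, the gap-entropy theorems for best-arm identification [8,9] determine the total number of samples up to constant factors, and their instance-independent algorithms pay an additive $d^{-2}\log\log(1/d)$. Exponential tails for bandit stopping times are studied in [10].

To our knowledge, the terms $T_{2,r}$ and a characterization with leading constant one at all these quantiles are new. We borrow the following ideas.

- Stopping when all tests are simultaneously significant comes from intersection–union tests [11] and the intersection rule studied in [5].
- Pooling evidence over subsets of arms appears in [12].
- Lemma 2 adapts the first-passage arguments behind the Ottaviani and Kahane inequalities.
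- The split into hard and easy arms is also used in [9].
- Counting disjoint time windows under a boundary law follows [2,8,9].

## 2 The Bandit Algorithm

Fix $\gamma\in(0,1/40]$ and a constant $K\ge10$, large enough in terms of $\gamma$ alone. We do not optimize $K$. Fix also a removal level $\omega\in[0,\min(\alpha,\beta)/2]$, and put
$$b_t=2\sqrt{\log\big(4m\log_2^2(2t)/\omega\big)}.$$
The choice $\omega=0$ means $b_t=\infty$, so that no arm is removed. The *checkpoints* are $t_1=\lceil\max(8/\gamma^2,\log m)\rceil$ and $t_{k+1}=\lceil(1+\gamma)t_k\rceil$. Their consecutive ratios lie in $[1+\gamma,1+2\gamma]$.

Let $\hat\mu_i$ be the empirical mean of arm $i$, which stays frozen after the arm is removed. In round $t$, define $Z_i=\sqrt t\,\phi(\hat\mu_i)$ and the *score* $Y_i=|Z_i|$. Let $\hat\delta_i=\alpha$ if $Z_i>0$, and $\hat\delta_i=\beta$ otherwise.

Sort the scores as $Y_{(1)}\le\dots\le Y_{(m)}$. Let $\hat z_r$ be the largest $z(\hat\delta_i)$ among the first $r$ arms in this order, and let
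$$V_r=\min\Big\{t,\ \min_{s>r}\frac{Y_{(s)}^2}{\log(1+s)}\Big\},$$
which estimates $t/\tau_r$. The stopping conditions are
$$Y_i\ge(1+\gamma)z(\hat\delta_i)+K\quad\text{for all }i,\tag{A}$$
$$\sum_{s\le r}Y_{(s)}^2\ge r\big(K+\gamma^2\log(1+r)\big)+(1+\gamma)^3\big(\hat z_r^2+2\,\mathrm{LL}(V_r)\big)\quad\text{for all }r.\tag{B}$$
The threshold in (A) depends on neither $m$ nor $t$.

> **Algorithm 1.** Start with all arms active. In round $t=1,2,\dots$:
> 1. Pull every active arm once and compute all scores.
> 2. Remove every active arm with $Y_i\ge3b_t$.
> 3. Stop if no arm is active, or if $t$ is a checkpoint at which (A) and (B) hold.
>
> On stopping, reject the arms with $Z_i>0$ and accept the others.

Let $W_i=W_i^t=t^{-1/2}\sum_{n\le t}n_i^n$, defined whether or not the samples are observed, and let $u_i=d_i\sqrt t$. Since $\phi$ is 1-Lipschitz, every active arm satisfies
$$|Z_i-\sqrt t\,\phi(\mu_i)|\le|W_i|.$$
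An arm has the *right sign* if $Z_i\phi(\mu_i)>0$. Let $\Omega$ be the event that $|W_i^t|\le b_t$ for all $i$ and $t$.

**Proposition 1.** *We have $\mathbb P[\Omega^c]\le\omega$. On $\Omega$, the following hold in every round $t$.*

1. *A removed arm has the right sign, $Y_i\ge3b_t$, $\frac34u_i\le Y_i\le\frac32u_i$ and $u_i\ge2b_t$.*
2. *Every arm with $u_i\ge2b_t$ has the right sign, and every arm with $u_i\ge4b_t$ has been removed.*

*Proof.* Assume $\omega>0$. By the subgaussian maximal inequality, arm $i$ violates $\Omega$ during $[2^j,2^{j+1})$ with probability at most $2\exp(-b_{2^j}^2/4)=\omega/(2m(j+1)^2)$. Sum over $i$ and $j\ge0$.

The ratio $b_t^2/t$ decreases, because $t\,(b_t^2)'=8/\log(2t)<4\log80\le b_t^2$. An arm removed in round $s\le t$ therefore has $|\phi(\hat\mu_i)|\ge3b_s/\sqrt s\ge3b_t/\sqrt t$. On $\Omega$ it also has $|\phi(\hat\mu_i)-\phi(\mu_i)|\le|\phi(\hat\mu_i)|/3$. This gives part 1. Part 2 follows from part 1 and $|W_i|\le b_t$. ∎

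For $\omega>0$, arm $i$ is thus pulled $O\big(1+d_i^{-2}\log(m\log(e+1/d_i)/\omega)\big)$ times on $\Omega$, as in iterated-logarithm elimination at level $\omega$. Our optimality claims concern only $S$.

## 3 Analysis

From now on, $C$ denotes constants that depend only on $\gamma$.

### 3.1 FWER of the Algorithm

The first lemma shows that a single checkpoint needs no union bound over the arms, apart from a term for large jumps. The reason is that an arm is much more likely to be undecided than to be confidently wrong, and one undecided arm prevents stopping. We allow an inexact center $c$ for use in Section 4.

**Lemma 2.** *Fix $t$, a set $I\subseteq\mathcal M$, numbers $y_+,y_->2$, $h>0$, $w\ge0$, and $c$ with $|c-\mu_0|\le w/\sqrt t$. Compute $Z_i=\sqrt t(|\hat\mu_i-c|-\epsilon)$ from $t$ samples, and call arm $i$ undecided if $-y_-<Z_i<y_+$. The probability that no arm of $I$ is undecided and some $i\in I\cap\mathcal M_a$ has $Z_i\ge y_+$ is at most*
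$$8\exp\big(-\tfrac12(y_+-w-h)_+^2\big)+4mt\,e^{-th^2/2}.$$
*The same holds for $i\in I\cap\mathcal M_r$ and $Z_i\le-y_-$, with $y_-$ in the bound.*

*Proof.* Let $y$ be the threshold in the bound. Put $\kappa=\exp(-\frac12(y-w-h)_+^2)$ and $\chi=te^{-th^2/2}$. We may assume $\kappa\le1/8$. Let $p_i$ be the probability that arm $i$ is undecided.

Take $i\in\mathcal M_a$ and consider the upper boundary $c+\epsilon$. Let $\xi_n$ be the sum of the first $n$ noise terms of the arm, and let $g=t(c+\epsilon-\mu_i)\ge-w\sqrt t$. The arm errs through this boundary with probability $q=\mathbb P[\xi_t\ge g+y\sqrt t]$. Let $\tau=\min\{n\ge0:\xi_n\ge g\}$ and $\pi=\mathbb P[\tau\le t]$.

Except with probability $\chi$, none of the first $t$ noise terms exceeds $h\sqrt t$. In that case $\xi_\tau\le g+(w+h)\sqrt t$ whenever $\tau\le t$. The strong Markov property and the subgaussian tail bound give
$$q\le\kappa\pi+\chi,\qquad \mathbb P[\xi_t\ge g-2\sqrt t]\ge(1-e^{-2})\pi\ge\pi/2.$$
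If $g-2\sqrt t\le\xi_t<g+y\sqrt t$, then $-2\le Z_i<y$ and the arm is undecided. Hence $\pi\le2(p_i+q)$, and so $q\le4\kappa p_i+2\chi$. The lower boundary is symmetric. In total, arm $i$ errs with probability $q_i\le8\kappa p_i+4\chi$.

Now take $i\in\mathcal M_r$, say with $\mu_i<\mu_0-\epsilon$. If $\epsilon\sqrt t<y$, then $Z_i\le-y$ is impossible. Otherwise put $g=t(c-\epsilon-\mu_i)\ge-w\sqrt t$. An error implies $\xi_t\ge g+y\sqrt t$, while $g-2\sqrt t\le\xi_t<g+y\sqrt t$ implies $-y<Z_i\le2$. The same argument gives the same bound on $q_i$.

By independence, the probability in the lemma is at most
$$\sum_{i}q_i\prod_{j\in I\setminus\{i\}}(1-p_j)\le8\kappa\,\mathbb P[\text{exactly one arm of }I\text{ is undecided}]+4m\chi,$$
where the sum runs over $I\cap\mathcal M_a$ or $I\cap\mathcal M_r$. ∎

**Lemma 3.** *For a fixed nonempty set $J$, a fixed round, and $y\ge0$,*
$$\mathbb P\big[(1+\gamma)\|W_J\|^2\ge K|J|+2(1+\gamma)^3y\big]\le e^{-K|J|/4-(1+\gamma)y}.$$

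*Proof.* A 1-subgaussian variable satisfies $\mathbb Ee^{\lambda W^2/2}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$. Markov's inequality with $\lambda=1/(1+\gamma)$ bounds the probability by
$$(1+1/\gamma)^{|J|/2}\exp\Big(-\frac{K|J|}{2(1+\gamma)^2}-(1+\gamma)y\Big).$$
This suffices for large $K$. ∎

**Theorem 4.** *Under Assumption 1, Algorithm 1 has $E_1\le\alpha$ and $E_2\le\beta$.*

*Proof.* We treat $E_1$; the proof for $E_2$ is the same. On $\Omega$, removed arms are classified correctly. For a checkpoint $t$, let $\mathcal E_t$ be the event that $\Omega$ holds and the algorithm stops at $t$ through (A) and (B) with a type I error. Then $E_1\le\omega+\sum_t\mathbb P[\mathcal E_t]$.

*Step 1: one checkpoint.* Let $I=\{i:u_i<2b_t\}$, a deterministic set. On $\Omega$, its arms are active and all other arms have the right sign. Apply Lemma 2 with the thresholds in (A), $w=0$ and $h=(\gamma z(\alpha)+K)/2$. Since $t\gamma^2\ge8$, $mt\le e^{2t}$ and $K\ge10$,
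$$\mathbb P[\mathcal E_t]\le8\alpha^{1+\gamma}e^{-K^2/8}+4\alpha^2e^{2t-tK^2/8}\le12e^{-K}\alpha^{1+\gamma}.$$
Put $\rho=\gamma/(1+\gamma)$. Taking a weighted geometric mean shows that
$$F\subseteq\mathcal E_t\ \text{ and }\ \mathbb P[F]\le p\quad\Longrightarrow\quad\mathbb P[F]\le12e^{-K/2}\alpha\,p^\rho.\tag{2}$$

*Step 2: hard and easy arms.* Let $r=r(t)$ be the largest $s$ with $u_s^2\le\frac12\gamma^3\log(1+s)$, or $0$ if there is none. Put $H=\{1,\dots,r\}$ and $U=t/\tau_r$. Then $H\subseteq I$, $\gamma^3/2\le U\le t$, and
$$u_i^2\le\tfrac12\gamma^3\log(1+r)\quad(i\in H),\qquad u_s^2\ge U\log(1+s)\quad(s>r).$$
Along the checkpoints with a given value of $r$, the number $U$ grows by a factor of at least $1+\gamma$ at each step.

On $\Omega$, the arms of $H$ satisfy $Y_i^2\le(1+\gamma)W_i^2+(1+1/\gamma)u_i^2$. So if $r\ge1$, condition (B) shows that on $\mathcal E_t$,
$$(1+\gamma)\|W_H\|^2\ge Kr+(1+\gamma)^3\big(\hat z_r^2+2\,\mathrm{LL}(V_r)\big).\tag{3}$$

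*Step 3: checkpoints with $U\le256/\rho$.* There are at most $C$ of these for each $r$. By (3) and Lemma 3, $\mathbb P[\mathcal E_t]\le e^{-Kr/4}$, which is trivial for $r=0$. For $K\ge4/\rho$, (2) shows that these checkpoints contribute at most $Ce^{-K/2}\alpha\sum_{r\ge0}e^{-r}$.

*Step 4: checkpoints with $U>256/\rho$.* Let $G$ be the event that
$$|W_s|\le\tfrac14\sqrt{U\log(1+\max(s,r+1))}\quad\text{for all }s.$$
A union bound gives $\mathbb P[G^c]\le4(r+2)^{1-U/32}$, and hence $\mathbb P[G^c]^\rho\le4(r+2)^{-2}2^{-\rho U/128}$. These numbers have sum at most $C$ over all $r$ and all the checkpoints in question. By (2), the events $\mathcal E_t\cap G^c$ contribute at most $Ce^{-K/2}\alpha$.

On $G\cap\Omega$, each arm $s>r$ has the right sign and $Y_s\ge\frac34u_s\ge\frac34\sqrt{U\log(1+s)}$, whether it is active or removed. Each arm of $H$ has score below $\frac34\sqrt{U\log(2+r)}$. Thus $H$ holds the $r$ smallest scores and $V_r\ge U/2$. A wrongly rejected arm must lie in $H$, so on $\mathcal E_t\cap G$ we have $r\ge1$ and $\hat z_r\ge z(\alpha)$. Now (3) and Lemma 3 give
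$$\mathbb P[\mathcal E_t\cap G]\le e^{-Kr/4}\,\alpha\,\big(\log(e+U/2)\big)^{-1-\gamma}.$$
Since $U$ grows geometrically for each $r$, these terms sum to at most $Ce^{-K/4}\alpha$.

None of the constants $C$ in this proof depends on $K$. Hence $E_1\le\alpha/2+Ce^{-K/4}\alpha\le\alpha$ for large $K$. ∎

### 3.2 Run Time of the Algorithm

We will use the inequality
$$\mathrm{LL}(xy)\le\mathrm{LL}(x)+\log(1+\log(1+y)),\tag{4}$$
which follows from $e+xy\le(e+x)(1+y)$.

**Theorem 5.** *Under Assumption 1, for every instance and every $\eta\in(0,1/4]$ with $\eta\ge2\omega$, Algorithm 1 satisfies*
$$Q_\eta\le\max\big\{t_1,\ (1+40\gamma)\,T^*(\eta)+Cd^{-2}\big\}.$$

*Proof.* Let $C_0$ be a large constant depending on $\gamma$, and let $t$ be the first checkpoint with
$$(1-10\gamma)\sqrt t\ge\sqrt{T^*}+C_0/d.\tag{5}$$
Because $(1+2\gamma)(1+\gamma)(1-10\gamma)^{-2}\le1+40\gamma$, this $t$ is at most the claimed bound.

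Put $a_i=d_i\sqrt{T_1}-z_i>0$. Consider the event on which $\Omega$ holds and, in round $t$,
$$|W_i|\le a_i+2\ \text{ for all }i,\qquad\|W_{\{1,\dots,r\}}\|\le\sqrt{Kr}+(1+\gamma)z(\eta)\ \text{ for all }r.$$
By the definition of $T_1$ and Lemma 3, it fails with probability at most $\omega+2e^{-2}\eta+\eta\sum_{r\ge1}e^{-Kr/4}\le\eta$. We show that on this event (A) and (B) hold in round $t$, unless the algorithm has already stopped.

*Scores.* By (5), $u_i-d_i\sqrt{T_1}\ge10\gamma u_i+C_0$. So every active arm has the right sign and satisfies
$$z_i+10\gamma u_i+C_0/4\le Y_i\le2u_i.\tag{6}$$
By Proposition 1, a removed arm has the right sign and $b_t+u_i/2\le Y_i\le\frac32u_i$. It therefore satisfies (6), even with $b_t$ in place of $z_i$. Since $u_i\ge z_i$, condition (A) follows once $C_0\ge4K$.

*The right side of (B).* Fix $r$. Let $J$ be the set of arms with the $r$ smallest scores, and put $x=D_r\sqrt t$. Then $\|u_J\|\ge x\ge C_0\sqrt r$, so $Kr\le\gamma^2x^2$ for large $C_0$.

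The definition of $T_1$ gives $i\exp(-d_i^2T_1/2)\le\eta\le1/4$. Thus $u_i^2\ge2\log(4i)$ and $x^2\ge2r\log(4r/e)\ge r\log(1+r)$.

By (6), $Y_{(s)}\le2u_s$ for all $s$, so $V_r\le4t/\tau_r=4x^2B_r$. For large $C_0$, (4) then yields $2\,\mathrm{LL}(V_r)\le2\,\mathrm{LL}(B_r)+\gamma^2x^2$. Also $V_r\le t$. Altogether, the right side of (B) is at most
$$(1+4\gamma)\big(\hat z_r^2+2\min\{\mathrm{LL}(B_r),\mathrm{LL}(t)\}\big)+4\gamma^2x^2.\tag{7}$$

*Case 1: $J$ contains a removed arm.* Then $\|Y_J\|^2\ge b_t^2+100\gamma^2x^2$. This exceeds (7), because $b_t^2\ge2\hat z_r^2+8\,\mathrm{LL}(t)$.

*Case 2: $2\,\mathrm{LL}(B_r)\le\gamma^2x^2$.* By (6) and $u_i\ge z_i$,
$$\|Y_J\|^2\ge\sum_{i\in J}(z_i+10\gamma u_i)^2\ge(1+20\gamma)\hat z_r^2+100\gamma^2x^2,$$
which exceeds (7).

*Case 3: neither of the above holds.* Now $2\,\mathrm{LL}(B_r)>\gamma^2C_0^2$, so $B_r>\gamma^{-2}$ for large $C_0$. For $s>r$ we have $u_s^2\ge t/\tau_r=x^2B_r$, and so $Y_s\ge10\gamma u_s>2x$. For $i\le r$ we have $Y_i\le2u_i\le2x$. Hence $J=\{1,\dots,r\}$, all its arms are active, and (7) is at most $(1+4\gamma)R_r^2+4\gamma^2x^2$.

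By (5) and the definition of $T_{2,r}$, we have $(1-10\gamma)x\ge R_r+z(\eta)$. Therefore
$$\|Y_J\|\ge x-\|W_J\|\ge(1-2\gamma)x-z(\eta)\ge R_r+8\gamma x.$$
Since $x\ge R_r$, squaring gives $\|Y_J\|^2\ge(1+16\gamma)R_r^2+64\gamma^2x^2$, which again exceeds (7). ∎

**Corollary 6.** *With $\omega=0$, we have $\mathbb E[S]\le t_1+(1+42\gamma)T^*(1/4)+Cd^{-2}$.*

*Proof.* The definitions give $\sqrt{T^*(\eta)}\le\sqrt{T^*(1/4)}+z(4\eta)/d$ for $\eta\le1/4$. Insert this in $\mathbb E[S]=\int_0^1Q_\eta\,d\eta$, and use $Q_\eta\le Q_{1/4}$ for $\eta>1/4$. ∎

### 3.3 Optimality of the Run Time

In this section the noise is standard Gaussian. Call a possibly randomized algorithm *valid* if $E_1\le\alpha$ and $E_2\le\beta$ on every Gaussian instance.

The terms $T_{2,r}$ cannot be lower bounds on every instance. An algorithm tailored to one instance can test (A) once, shortly after time $\max(t_1,T_1)$, and otherwise rely on Algorithm 1 with halved levels. We therefore define a neighborhood of an instance $\mu$.

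Fix $\theta\in(0,1/4]$. With the convention $d_{m+1}=1$, put
$$L_r=\log(e+d_{r+1}^2/d_r^2),\qquad n_r=\lceil\theta L_r\rceil.$$
For $k\in\prod_{r=1}^m\{0,\dots,n_r-1\}$, obtain $\mu^k$ by moving each arm $i$ toward its nearest boundary so that its gap is multiplied by $2^{-(k_i+\dots+k_m)}$. This changes $\log(d_{r+1}/d_r)$ by less than $\theta L_r$. In particular, equal gaps stay equal.

**Theorem 7.** *Fix a valid algorithm, a Gaussian instance $\mu$ and $\eta\in(0,1/4]$.*

*(a) At $\mu$, we have $\sqrt{Q_\eta}\ge\sqrt{T_1(\eta)}-4/d$.*

*(b) At least a fraction $1-\theta$ of the instances $\mu^k$ satisfy*
$$\sqrt{Q_\eta}\ge\sqrt{T^*(\eta)}-\frac{4+2\sqrt{\log(2/\theta)}}{d},$$
*where $Q_\eta$, $T^*$ and $d$ are evaluated at $\mu^k$.*

*Proof.* We use two facts. First, if an event $F$ depends on at most $T$ samples of each arm, then
$$z(\mathbb P_{\nu'}[F])\ge z(\mathbb P_\nu[F])-\sqrt T\,\|\nu-\nu'\|.\tag{8}$$
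Indeed, with $a=\sqrt T\|\nu-\nu'\|$, Hölder's inequality gives $\mathbb P_{\nu'}[F]\le\mathbb P_\nu[F]^{1-1/q}e^{(q-1)a^2/2}$ for $q>1$. Take $q=z(\mathbb P_\nu[F])/a$ when this exceeds 1; otherwise (8) is trivial.

Second, let $\mathcal C_i$ be the event that the algorithm stops and gives arm $i$ the decision that is correct under $\mu$. If arm $i$ lies exactly on a boundary under $\nu$, then
$$\mathbb P_\nu[\mathcal C_i]\le\delta_i.\tag{9}$$
This holds because $\nu$ is a limit of instances on which that decision is wrong. Apply (8) to $\mathcal C_i\cap\{S\le T\}$, pass to the limit, and then let $T\to\infty$.

**(a)** Assume $T=Q_\eta<\infty$, and write $u_i=d_i\sqrt T$. Note that $z_i>2.1$.

Consider any instance in which arm $i$ has the same class as under $\mu$ and $\sqrt T$ times its gap is at most $z_i-2$. By (8) and (9), $\mathbb P[S\le T,\mathcal C_i]\le e^{-2}$. Stopping with the other decision has probability at most $0.1$. So on such an instance,
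$$\mathbb P[S\le T]\le e^{-2}+0.1.\tag{10}$$
Since $\mathbb P_\mu[S\le T]\ge3/4$, it follows that $a_i:=u_i-(z_i-2)>0$ for all $i$.

Let $P_i$ be the law of the first $T$ samples of arm $i$. Let $P_i'$ be their law after the arm is moved $a_i/\sqrt T$ toward its nearest boundary. Then $dP_i/dP_i'=\exp(a_iy-a_i^2/2)$, where $y$ is standard normal under $P_i'$. Let $P_i''$ be $P_i'$ conditioned on $\{y\ge-1\}$, an event of probability above $0.841>e^{-1/2}$. As measures,
$$P_i\ge p_iP_i'',\qquad p_i=\exp\big(-\tfrac12(a_i+1)^2\big).$$

We can therefore generate the data under $\mu$ from independent labels $\xi_i\sim\mathrm{Bernoulli}(p_i)$, in such a way that arm $i$ has law $P_i''$ when $\xi_i=1$. By (10),
$$\mathbb P[S\le T\mid\xi_i=1]\le(e^{-2}+0.1)/0.841<0.28.$$
Put $X=\sum_i\xi_i$ and $\Lambda=\sum_ip_i$. Then $\mathbb E[X;S>T]\ge0.72\Lambda$ and $\mathbb E[X^2]\le\Lambda+\Lambda^2$. The Cauchy–Schwarz inequality gives
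$$\eta\ge\mathbb P[S>T]\ge\frac{\Lambda}{2(1+\Lambda)},$$
and hence $\Lambda\le4\eta$.

Finally, let $\sqrt{T'}=\sqrt T+4/d$. Then $d_i\sqrt{T'}-z_i\ge a_i+2$, and $\exp(-\frac12(a_i+2)^2)\le e^{-3/2}p_i\le p_i/4$. Thus $T_1\le T'$.

**(b)** We first prove a counting claim. Fix an instance $\nu$, an index $r$ and a real number $N>0$. Let $\nu_\lambda$ be $\nu$ with its first $r$ gaps multiplied by $\lambda\in[0,1]$. Put $D=D_r(\nu)$ and $\delta=\min_{i\le r}\delta_i$. We claim that all but at most $N$ integers $j\ge0$ satisfy
$$2^{-j}D\sqrt{Q_\eta(\nu_{2^{-j}})}\ge z(\delta/N)+z(\eta)-4.\tag{11}$$

If $z(\delta/N)\le2.1$, this holds for every $j$ by part (a), since $d\sqrt{T_1}\ge z_1+z(\eta)$. Otherwise put
$$w=z(\delta/N)-2>0.1,\qquad x=w+(z(\eta)-2)_+,\qquad v_j=4^jx^2/D^2.$$
Call $j$ *fast* if $\mathbb P_{\nu_{2^{-j}}}[S>v_j]\le\eta$. Every other $j$ satisfies (11).

Let $\mathcal C=\mathcal C_i$ for an arm $i\le r$ with $\delta_i=\delta$. For a fast $j$, put $\lambda=2^{-j}w/x$ and $v_j'=v_j/(100w^2)$. The following hold under $\nu_\lambda$.

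- $\mathbb P[S>v_j]\le1/4$, by (8), since $\sqrt{v_j}(2^{-j}-\lambda)D=(z(\eta)-2)_+$.
- $\mathbb P[S\le v_j',\mathcal C]\le e^{-2}$, by (8) and (9), since $\sqrt{v_j'}\,\lambda D=0.1$.
- $\mathbb P[S\le v_j,\mathcal C^c]\le0.1$, by validity.

So $F_j=\{v_j'<S\le v_j\}\cap\mathcal C$ has probability above $1/2$ under $\nu_\lambda$. Since $\sqrt{v_j}\,\lambda D=w$ and $z(1/2)<1.2$, (8) gives
$$\mathbb P_{\nu_0}[F_j]\ge\exp\big(-\tfrac12(w+1.2)^2\big).$$
Each outcome lies in at most $1+\log_4(100w^2)\le e^{0.8w+1.28}$ of the events $F_j$. All of them are contained in $\mathcal C$, which has probability at most $\delta$ under $\nu_0$. The number of fast $j$ is therefore at most $\delta\exp(\frac12(w+2)^2)=N$. This proves the claim.

Now fix $r$ and all coordinates of $k$ except $k_r$. Varying $k_r$ produces a family $\nu_{2^{-j}}$ as above. Apply the claim with $N=\theta2^{-r}n_r$. It excludes at most a fraction $\theta2^{-r}$ of the indices $k$, and so a fraction below $\theta$ over all $r$.

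Since $\log(1+s)>1$ for $s\ge2$, we have $B_r(\mu^k)\le4^{k_r}d_{r+1}^2/d_r^2$, where the gaps on the right are those of $\mu$. Thus
$$\log(e+B_r(\mu^k))\le L_r+n_r\log4\le2n_r/\theta=2^{r+1}N/\theta^2.$$
It follows that $R_r\le z(\delta/N)+2\sqrt{r\log(2/\theta)}$ at $\mu^k$. Combine this with (11) and $D_r\ge d\sqrt r$. At every index $k$ that was not excluded, and for every $r$,
$$\sqrt{Q_\eta}\ge\sqrt{T_{2,r}}-\big(4+2\sqrt{\log(2/\theta)}\big)/d.$$
Part (a) supplies the remaining term $T_1$. ∎

**Corollary 8.** *Let $Q_\eta'$ be the quantile of any valid algorithm, where $0<\eta\le1/4$ and $\eta\ge2\omega$. Around every Gaussian instance $\mu$, at least a fraction $1-\theta$ of the instances $\mu^k$ satisfy*
$$Q_\eta(\text{Algorithm 1})\le\max\big\{t_1,\ (1+42\gamma)Q_\eta'+C\log(2/\theta)\,d^{-2}\big\}.$$

*Proof.* Square the bound of Theorem 7(b), using $(a+b)^2\le(1+\gamma)a^2+(1+1/\gamma)b^2$, and insert it in Theorem 5. ∎

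## 4 Unknown $\mu_0$

Suppose now that $\mu_0$ is the unknown mean of an arm $0$, which is independent of the other arms and satisfies Assumption 1. In [1], this case is handled by doubling the confidence radius. We show that only the confidence term has to grow, by a factor $\sqrt2$. Let $T_1'(\eta)$ be $T_1(\eta)$ with each $z_i$ replaced by $\sqrt2z_i$.

The result here is less complete than those of Section 3. It identifies the leading constant when $T_1'\ge t_1$ and $\log(1/\eta)+\mathrm{LL}(d^{-2})=o(d^2T_1')$, and it does not share the iterated logarithm among the arms.

> **Algorithm 2.** Pull the arms $0,1,\dots,m$ in every round, and put $Z_i=\sqrt t(|\hat\mu_i-\hat\mu_0|-\epsilon)$. Stop at the first checkpoint $t_k$ at which
> $$|Z_i|\ge(1+\gamma)\sqrt2\,z(\hat\delta_i/k^2)+K\quad\text{for all }i\in\mathcal M,$$
> and decide by the signs of the $Z_i$.

**Theorem 9.** *Under Assumption 1, Algorithm 2 has $E_1\le\alpha$ and $E_2\le\beta$. For all $\eta\in(0,1/4]$, it satisfies*
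$$Q_\eta\le\max\Big\{t_1,\ (1+10\gamma)T_1'(\eta)+Cd^{-2}\big(\log(1/\eta)+\mathrm{LL}(d^{-2})\big)\Big\}.$$
*Every algorithm that is valid for unknown $\mu_0$ has $\sqrt{Q_\eta}\ge\sqrt{T_1'(\eta)}-5/d$ on every Gaussian instance.*

*Proof. Error rates.* Condition on the samples of arm 0. At $t_k$, apply Lemma 2 with $I=\mathcal M$, $c=\hat\mu_0$, $w=|W_0|$ and $h=(\gamma\zeta+K)/2$, where $\zeta=z(\alpha/k^2)$. The number $v=y_+-h$ satisfies $v^2\ge(2+\gamma)\zeta^2+K^2/4$. Moreover,
$$(v-w)_+^2+\frac{w^2}{1+\gamma}\ge\frac{v^2}{2+\gamma},\qquad\mathbb E\exp\Big(\frac{W_0^2}{2(1+\gamma)}\Big)\le\sqrt{1+1/\gamma}.$$
Average over arm 0, and bound the jump term as in Step 1 of Theorem 4. A type I error at $t_k$ then has probability at most
$$\big(8\sqrt{1+1/\gamma}\,e^{-K^2/24}+4e^{-K}\big)\,\alpha/k^2.$$
For large $K$, the sum over $k$ is at most $\alpha$. The bound on $E_2$ is proved in the same way.

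*Run time.* Fix a checkpoint $t=t_k$. With probability at least $1-\eta$, we have $|W_0|\le z(\eta)+2$ and $|W_i|\le d_i\sqrt{T_1'}-\sqrt2z_i+2$ for all $i$. On this event,
$$Z_i\operatorname{sign}\phi(\mu_i)\ge\sqrt2z_i+d_i\big(\sqrt t-\sqrt{T_1'}\big)-z(\eta)-4.$$
The threshold for the correct decision is at most $\sqrt2z_i+\gamma d_i\sqrt{T_1'}+3\sqrt{\log k}+K$. Since $\log k\le\mathrm{LL}(t)+C$, (4) gives
$$3\sqrt{\log k}\le3\sqrt{\mathrm{LL}(d^{-2})}+\gamma d\sqrt t+C.$$
The algorithm therefore stops by round $t$ on this event, provided that
$$(1-\gamma)\sqrt t\ge(1+\gamma)\sqrt{T_1'}+\big(z(\eta)+3\sqrt{\mathrm{LL}(d^{-2})}+C\big)/d.$$
The first such checkpoint obeys the stated bound.

*Lower bound.* Arm $i$ can be placed on a boundary by moving arms $i$ and $0$ by half the gap each. The length of this move is the gap divided by $\sqrt2$. So (10) holds whenever $\sqrt T$ times the gap is at most $\sqrt2(z_i-2)$.

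Repeat the proof of Theorem 7(a) with $a_i=u_i-\sqrt2(z_i-2)$. The law $P_i'$ still moves only arm $i$, so we again obtain $\Lambda\le4\eta$. For $\sqrt{T'}=\sqrt T+5/d$, we have $d_i\sqrt{T'}-\sqrt2z_i\ge a_i+2$. Hence $T_1'\le T'$. ∎
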